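# Tight Bounds for Range Assignment Relaxations on Random Multicast Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann and Buchheim relax range assignment problems by combining a description of the network topologies with the convex hull of each node's power function. We determine how far this approach can be taken for min-power multicast with $k$ terminals among $n$ uniformly random nodes in a square of area $n$, with squared distances as costs. The expected optimum is $\Theta(\sqrt{nk})$, while the expected LP bound is $\Theta(k\log(2n/k))$. Suppose that relays may be leaves, as in their formulation, and fix $\varepsilon>0$. Adding all valid inequalities in the arc variables and the power variables of at most $q\le(1-\varepsilon)n$ nodes gives an expected bound of
$$\Theta\big(\sqrt q+k\min\{q,n/k\}^{1/3}+k\log(2n/k)\big).$$
For $k\approx n^{1/4}$, a gap of order $n^{1/8}$ thus survives all inequalities on 99% of the nodes. For small $k/n$, we also show that branching on arc variables with their inequalities typically needs $2^{\Theta(\sqrt{nk})}$ subproblems.

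## 1 Introduction

In a wireless network, a node pays only for its most expensive link. Range assignment problems therefore minimize a sum of weighted maxima over a set of feasible topologies. In the min-power multicast problem, a source has to reach $k$ terminals, and the other nodes may act as relays.

Baumann and Buchheim [3] study three integer programming models for such problems. Without topology constraints, they describe the convex hull completely, using inequalities that each involve the power of at most one node. With topology constraints, they use this description as a relaxation, strengthen it by charging nodes for their cheapest link where this is valid, and test it on random points with squared Euclidean costs.

Other multicast formulations have been compared with each other and evaluated computationally [2, 11]. Some use covering inequalities that involve all nodes on one side of a cut, as do the crossing inequalities of [1]. For general submodular costs, polynomial worst-case lower bounds are known in the oracle model [8]. The strength of sparse cutting planes is studied in [6], and lower bounds for general branching are proved in [5, 7]. To our knowledge, none of this work determines the strength of the relaxations of [3] on random instances, or says how many nodes an inequality must involve in order to improve them.

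In this paper, we answer both questions up to constant factors, for uniformly random points in a square and squared distances. The ratio between the expected optimum and the expected LP bound is $\Theta(\sqrt{n/k}/\log(2n/k))$. We then add every valid inequality that involves the power of at most $q$ nodes, with no restriction on the arc variables, and determine the bound for all $k$ and all $q\le(1-\varepsilon)n$. Here relays may be leaves of the topology. In particular, if $k\to\infty$ and $k=o(n)$, a bounded gap requires inequalities on $(1-o(1))n$ nodes, whereas one node is enough in the unconstrained case.

We also examine two other remedies. The strengthened objectives of [3] turn out to be the largest submodular functions that agree with the power on all feasible subgraphs. Moreover, for small $k/n$, arbitrary branching on the arc variables gains at most a constant factor in the exponent over plain enumeration.

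Section 2 defines the relaxations, and Section 3 treats submodular reformulations. The bounds on random instances are determined in Section 4. Section 5 deals with branch-and-cut.

## 2 Relaxations for Min-Power Multicast

### 2.1 The Models

Let $(V,E)$ be a complete digraph on $n$ nodes with costs $c\ge0$, a source $s$, and a set $T\subseteq V\setminus\{s\}$ of $k\ge1$ terminals. We call the nodes of $T\cup\{s\}$ *marked* and all others *relays*. Arc sets are identified with their incidence vectors. For $A\subseteq E$, put
$$f_v(A)=\max\{c_{vw}\mid vw\in A\},\qquad f(A)=\sum_{v\in V}f_v(A),\qquad c(A)=\sum_{e\in A}c_e ,$$
where an empty maximum is zero. On a simple path, $f$ and $c$ coincide.

We use three sets of topologies $X_{\min}\subseteq X_{\rm arb}\subseteq X_{\rm all}$:

- $X_{\rm all}$ consists of all arc sets containing a path from $s$ to every terminal.
- $X_{\rm arb}$ consists of the arborescences rooted at $s$ that contain $T$.
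- $X_{\min}$ consists of those members of $X_{\rm arb}$ whose leaves are all terminals.

The minimum of $f$ is the same on all three sets, and we denote it by $\mathrm{OPT}$.

The mixed-integer model of [3] minimizes $\sum_v y_v$ over
$$P_2(X)=\operatorname{conv}\{(x,y)\in X\times\mathbb R^V\mid y_v\ge f_v(x)\text{ for all }v\in V\}.$$
The compact model replaces $\sum_v y_v$ by a single variable and has the same LP bound. The standard model instead has binary variables $y_{vw}$, where $y_{vw}=1$ means that $v$ has power $c_{vw}$. Each node chooses at most one power, which must cover its outgoing arcs. The convex hull of this model is $P_1(X)$.

### 2.2 The Greedy Relaxation

For a set function $g$ and $x\in[0,1]^E$, let
$$\hat g(x)=\int_0^1 g(\{e\mid x_e>\tau\})\,d\tau .$$
If $g$ is submodular, then $\hat g$ is its convex envelope [12]. The condition $y\ge\hat g(x)$ is then expressed by the inequalities that are separated by sorting in [3]. We call them *greedy inequalities*. Let $z_0$ be the minimum of $\hat f(x)$ over all $x\in[0,1]^E$ with
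$$x(V\setminus S,S)\ge1\qquad\text{for all }S\subseteq V\setminus\{s\},\ S\cap T\ne\emptyset. \tag{1}$$

The LP of [3] also requires in-degree one at terminals and at most one at relays. (The latter constraint is printed with "$\ge$", but the accompanying text allows relays to be unused.) It further replaces $f$ by
$$f^+=\max\{f_s,c_s^{\min}\}+\sum_{v\ne s}f_v ,\qquad\text{where } c_v^{\min}=\min_{w\neq v} c_{vw}.$$
Let $z_{\rm BB}$ be its value. For a set $Y$ of topologies, put
$$\operatorname{lb}(Y)=\min\{\hat f^+(x)\mid x\in\operatorname{conv}Y\}.$$

### 2.3 Inequalities on $q$ Nodes

For $q\ge1$, let $z_q=z_q(X)$ be the minimum of $\sum_v y_v$ subject to all valid inequalities for $P_2(X)$ in which at most $q$ of the variables $y_v$ occur. Define $z_q'$ in the same way for $P_1(X)$, admitting all variables $y_{vw}$ of at most $q$ nodes $v$. Then $z_0\le z_1\le\dots\le z_n=\mathrm{OPT}$. The substitution $y_v=\sum_w c_{vw}y_{vw}$ shows that $z_q\le z'_q\le\mathrm{OPT}$.

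The function $f^+$ is monotone, and every arborescence in $X_{\rm arb}$ contains one from $X_{\min}$. Hence
$$z_0\le z_{\rm BB}\le\operatorname{lb}(X_{\min})=\operatorname{lb}(X_{\rm arb})\le z_1(X_{\rm arb}). \tag{2}$$

## 3 Submodular Reformulations

The functions $f^+$ and $f$ differ only on infeasible arc sets. For symmetric connectivity, [3] similarly uses $f^*=\sum_v\max\{f_v,c_v^{\min}\}$. Both $f^+$ and $f^*$ are submodular, and no other submodular modification of this kind is stronger.

**Theorem 1.** *Let $n\ge3$, let $c\ge 0$ be arbitrary, and let $g$ be submodular.*

*(a) If $g=f$ on $X_{\rm all}$, then $g\le f^+$.*

*(b) On a complete undirected graph, if $g=f$ on all connected spanning subgraphs, then $g\le f^*$.*

*Proof.* Suppose that $P$ and $P'$ are disjoint and that $A\cup P$ and $A\cup P'$ are feasible. Then submodularity gives
$$g(A)\le f(A\cup P)+f(A\cup P')-f(A\cup P\cup P')=\sum_v\min\{f_v(A\cup P),f_v(A\cup P')\}. \tag{3}$$

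(a) Let $su$ be a cheapest arc leaving $s$, and let $u'\notin\{s,u\}$. Let $P$ consist of $su$ and all arcs leaving $u$, and define $P'$ likewise for $u'$. The right-hand side of (3) is then $f^+(A)$.

(b) We use induction on the number of isolated nodes of $A$. If there are none, choose two nodes in each component. Let $P$ be a tree on the first nodes and $P'$ a tree on the second nodes. No node meets both trees, so (3) gives $g(A)\le f(A)=f^*(A)$.

Otherwise, let $e=vu$ be a cheapest edge at an isolated node $v$. Then
$$f^*(A+e)-f^*(A)=\big(c_e-\max\{f_u(A),c_u^{\min}\}\big)^+.$$
If $c_e=c_u^{\min}$, let $P$ be any spanning tree avoiding $e$. If not, let $P$ be a spanning tree in which $u$ is a leaf attached by a cheapest edge. In both cases $e\notin A\cup P$, and
$$g(A+e)-g(A)\ge f((A\cup P)+e)-f(A\cup P)\ge f^*(A+e)-f^*(A).$$
By induction $g(A+e)\le f^*(A+e)$, so $g(A)\le f^*(A)$. ∎

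## 4 Bounds in the Random Case

From now on, the nodes are independent uniform points in $[0,\sqrt n]^2$, the source and the terminals are designated in advance, and $c_{vw}=\|v-w\|^2$. Up to scaling, this is the continuous version of the instances in [3]. We write
$$\lambda=n/k,\qquad \mu=\min\{q,\lambda\},$$
and $B(v,r)$ for the closed disc of radius $r$ around $v$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Let $X_{\rm arb}\subseteq X\subseteq X_{\rm all}$, $1\le k<n$, and $0\le q\le(1-\varepsilon)n$. Then*
$$\mathbb E\,\mathrm{OPT}=\Theta(\sqrt{nk}),\qquad \mathbb E\,z_q=\Theta\big(\sqrt q+k\mu^{1/3}+k\log(2\lambda)\big).$$
*For $q\ge1$, the second estimate also holds for $z'_q$. The constants depend only on $\varepsilon$.*

The theorem follows from Lemmas 3, 4, 5 and 7 below.

### 4.1 The Optimum

We generate the points along a space-filling curve, a classical device [13, 14]. Hilbert's curve is measure preserving and Hölder continuous with exponent $1/2$. Traversing it forth and back gives a surjection $\psi:\mathbb R/\mathbb Z\to[0,\sqrt n]^2$ that maps the uniform distribution to the uniform distribution and satisfies
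$$\|\psi(\theta)-\psi(\theta')\|^2=O(n\operatorname{dist}(\theta,\theta')). \tag{4}$$
We place node $v$ at $\psi(\theta_v)$, with independent uniform parameters $\theta_v$. This orders the nodes cyclically. By (4) and Cauchy–Schwarz, the tour through the marked nodes in this order has Euclidean length $O(\sqrt{nk})$.

**Lemma 1.** *Let $D$ be a set of $\Omega(n)$ nodes designated in advance, and let $1\le j\le|D|$.*

*(a) For fixed $\theta$, the largest squared distance from $\psi(\theta)$ to the $j$ nodes of $D$ before $\theta$ and the $j$ nodes after $\theta$ has mean $O(j)$ and second moment $O(j^2)$.*

*(b) Given the cyclic order of $D$, any $j$ consecutive nodes of $D$ have expected squared diameter $O(j)$.*

*(c) Any two fixed points $u,u'$ of the square are joined by a path of expected cost $O(1+\|u-u'\|)$ with inner nodes in $D$. Its first arc leads to the node of $D$ nearest to $u$.*

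*Proof.* The $j$-th smallest of $N$ uniform numbers in $[0,1]$ has mean $j/(N+1)$ and second moment $j(j+1)/((N+1)(N+2))$. The spacings of $N$ uniform points on the circle have mean $1/N$ and are independent of the cyclic order. With (4), this gives (a) and (b).

For (c), subdivide the segment from $u$ to $u'$ into $O(1+\|u-u'\|)$ pieces of length at most one. Walk from $u$ to $u'$ through the nodes of $D$ nearest to the endpoints of the pieces. By (a), each step has expected cost $O(1)$. Finally, erase all loops. ∎

When $D$ is cut into blocks of $j$ consecutive nodes, the *block of a point* $\psi(\theta)$ is the one containing the first node after $\theta$. For this we fix one parameter $\theta$ per point. Part (a) bounds the distance from the point to every node of its block.

Let $0<\gamma\le1/10$ and $\ell=\gamma\sqrt\lambda$. A node is *regular* if every simple path starting or ending at it costs at least $\gamma$ times the distance between its ends. A terminal is *isolated* if no other marked node is within distance $2\ell$. Comparing areas shows that for $0<\rho\le\ell$,
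$$\text{a disc of radius } r \text{ contains at most } (1+r/\rho)^2 \text{ isolated terminals.} \tag{5}$$

The linear growth of path costs is known from Euclidean first-passage percolation [9]. We need the following simple form.

**Lemma 2.** *A given node is regular with probability at least $1-10\gamma^2$. A given terminal is isolated with probability at least $1-13\gamma^2$.*

*Proof.* Consider the simple paths with $h$ arcs that start at the given node and cost at most $\gamma^2h$. Their expected number is at most the volume of a ball of radius $\gamma\sqrt h$ in $\mathbb R^{2h}$, which is $(\pi\gamma^2h)^h/h!\le(e\pi\gamma^2)^h$. The sum over $h\ge1$ is at most $10\gamma^2$.

If no such path exists, every path $P$ from the node with $h$ arcs and end-to-end distance $d$ satisfies $c(P)^2\ge\gamma^2h\,c(P)\ge\gamma^2d^2$, by Cauchy–Schwarz. Costs are symmetric, so the node is regular.

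The second claim follows from $k\cdot4\pi\ell^2/n\le13\gamma^2$. ∎

**Lemma 3.** *With probability at least $1-46\gamma^2$, we have $\mathrm{OPT}\ge\gamma^2\sqrt{nk}/36$. Moreover, $\mathbb E\,\mathrm{OPT}=\Theta(\sqrt{nk})$.*

*Proof.* By Lemma 2 and Markov's inequality, at least $k/2$ terminals are regular and isolated with the stated probability. Let $t$ be one of them. On an $s$-$t$ path of an optimal solution, let $vw$ be the last arc with $v\notin B(t,\ell)$.

If $\|w-t\|\ge\ell/2$, the nodes in $B(t,\ell)$ have total power at least $\gamma\ell/2$. These discs are disjoint, so this case occurs at most $2\,\mathrm{OPT}/(\gamma\ell)$ times.

Otherwise $v$ has power $r^2$ with $r\ge\ell/2$ and $\|v-t\|\le2r$. By (5), one node $v$ accounts for at most $16r^2/\ell^2$ terminals, so this case occurs at most $16\,\mathrm{OPT}/\ell^2$ times.

As $\ell\ge\gamma$, we obtain $k/2\le18\,\mathrm{OPT}/(\gamma\ell)$, which is the first claim. Taking $\gamma=1/10$ bounds the expectation from below.

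If $k\ge n/4$, the path through all nodes in cyclic order costs $O(n)=O(\sqrt{nk})$. Otherwise, apply Lemma 1(c) to the relays and to each step of the tour through the marked nodes. The expected cost is $O(k+\sqrt{nk})=O(\sqrt{nk})$. ∎

### 4.2 Lower Bounds on the Relaxations

In this subsection, $\gamma=1/10$ and $K\ge100$ is a sufficiently large absolute constant. For arc weights $a\ge0$, we use the implication
$$\sum_{w\in B(v,r)}a_{vw}\le\Lambda r^2\ \text{ for all }v,r\quad\Longrightarrow\quad a^\top x\le\Lambda\hat f(x)\ \text{ for all }x\in[0,1]^E. \tag{6}$$
It is immediate for binary $x$, and follows in general by integrating over the level sets.

**Lemma 4.** $\mathbb E\,z_0=\Omega(k\log(2\lambda))$.

*Proof.* Consider the scales $\rho=2^{-j}\ell$ with $j\ge0$ and $\rho\ge1/10$. There are $\Omega(\log(2\lambda))$ of them. Call a pair $(t,\rho)$ *good* if

1. $t$ is an isolated terminal,
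2. $B(t,2\rho)$ contains at most $K\rho^2$ nodes, and
3. for every node $v\ne t$ in $B(t,3\rho)$ and every $r\le\rho$, the disc $B(v,r)$ contains at most $K\rho r$ nodes other than $v$ and $t$.

Condition 2 fails with probability $O(1/K)$, by Markov's inequality. Suppose that condition 3 fails at $v$ and $r$, and put $i=\lfloor K\rho r\rfloor+1\le2K\rho^2$. Then $i$ nodes other than $v,t$ lie within distance $i/(K\rho)$ of $v$. Given the positions of $v$ and $t$, this happens for some such $i$ with probability at most
$$\sum_{1\le i\le2K\rho^2}\Big(\frac{e\pi i}{K^2\rho^2}\Big)^i\le\frac{e\pi}{K^2\rho^2}\sum_{i\ge1}i\Big(\frac{2e\pi}{K}\Big)^{i-1}=O\Big(\frac1{K^2\rho^2}\Big).$$
The expected number of candidates $v$ is at most $9\pi\rho^2$. Hence each pair is good with probability at least $1/2$.

For a good pair, define $\varphi(w)=\min\{1,(2-\|w-t\|/\rho)^+\}$. Then $\varphi(t)=1$ and $\varphi(s)=0$. Integrating (1) over the level sets of $\varphi$ gives
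$$\sum_{vw\in E}(\varphi(w)-\varphi(v))^+x_{vw}\ge1 .$$
Let $a_{vw}$ be the sum of these coefficients over all good pairs. We verify the hypothesis of (6) for fixed $v$ and $r$.

A pair with $\rho\ge r$ contributes only if $\rho<\|v-t\|<3\rho$, which holds for at most two scales per terminal. In that case $t\notin B(v,r)$. Since $\varphi$ is $(1/\rho)$-Lipschitz, the contribution is at most $K\rho r\cdot r/\rho=Kr^2$. A pair with $\rho<r$ contributes at most $K\rho^2$. Summing over the scales, each terminal contributes at most $4K\min\{r,\ell\}^2$.

Only terminals in $B(v,r+2\ell)$ contribute, and by (5) there are at most $16\max\{r,\ell\}^2/\ell^2$ of them. So (6) applies with $\Lambda=64K$, and $64Kz_0$ is at least the number of good pairs. ∎

**Lemma 5.** *For $X\subseteq X_{\rm all}$ and $1\le q\le n$, we have $\mathbb E\,z_q=\Omega(\sqrt q+k\mu^{1/3})$.*

*Proof.* Let $R$ be the set of nodes in $B(s,\sqrt q/10)$. With probability at least $0.9-2\pi/100$, the source is regular, $|R|\le q$, and a given terminal lies outside $R$. Every feasible topology then contains a path from $s$ that leaves $R$. Thus $\sum_{v\in R}y_v\ge\sqrt q/100$ is valid, which gives the first term.

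For the second term, put $\rho=\sqrt\mu/10\le\ell$ and $\sigma=\mu^{1/3}/20\le\rho/2$. Let $R_t$ be the set of nodes in $B(t,\rho)$. Let $T'$ consist of the regular isolated terminals $t$ for which $|R_t|\le q$ and $B(t,\sigma)$ contains at most $K\sigma^2$ nodes. By Lemma 2 and Markov's inequality, $\mathbb E|T'|\ge k/2$.

For $t\in T'$, let $\xi_t(x)$ be the sum of $x_{vw}$ over all $v\notin R_t$ and $w\in B(t,\sigma)$. The inequality
$$\sum_{v\in R_t}y_v\ge\frac{\sigma}{10}\,(1-\xi_t(x)) \tag{7}$$
is valid. Indeed, if $x\in X$ and $\xi_t(x)=0$, an $s$-$t$ path enters $R_t$ for the last time at distance more than $\sigma$ from $t$, and the rest of the path costs at least $\sigma/10$.

Now apply (6) to $\sum_{t\in T'}\xi_t$. If an arc of length at most $r$ leaving $v$ occurs in $\xi_t$, then $r\ge\rho/2$ and $\|v-t\|\le2r$. By (5), this holds for at most $16r^2/\rho^2$ terminals. So we may take $\Lambda=16K\sigma^2/\rho^2=K/(5\sigma)$. The sets $R_t$ are disjoint, and summing (7) gives
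$$z_q\ge\frac{\sigma}{10}\Big(|T'|-\frac{K}{5\sigma}z_q\Big).$$
Hence $z_q=\Omega(\sigma|T'|)$. ∎

### 4.3 Upper Bounds on the Relaxations

For each set $R$ of at most $q$ nodes, we construct a random arborescence whose arc marginals do not depend on $R$. Such locally consistent distributions are familiar from lower bounds for lift-and-project methods [4]. In our construction, the long hops that carry the signal start outside $R$. Nodes in $R$ attain the same arc marginals cheaply, by transmitting rarely but to many leaves at once.

Fix an integer $J\ge2$. A *layer system* consists of the following data.

1. **Layers.** There is a rooted tree of disjoint sets of relays, each of size at least $J^2$. The root $U_0$ and all layers with children are *inner* layers, and the others are *end* layers. Each inner layer $U$ is split into $J$ equal parts $U^1,\dots,U^J$ and satisfies $(1-1/J)|U|\ge q$.

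2. **Source paths.** There are disjoint sets $D_1,\dots,D_J,D_F$ of relays outside the layers. For each $u\in U_0^i$, there is a simple path $P_u$ from $s$ to $u$ with inner nodes in $D_i$, whose first arc depends only on $i$.

3. **Terminal forests.** For each choice $\omega$ of one node from every end layer, there is a branching $F_\omega$ containing all terminals. Its roots are $s$ and the chosen nodes, and its other nodes lie in $T\cup D_F$.

Let $c(U,W)$ be the largest cost of an arc from $U$ to $W$. For an inner layer $U$, with $W$ ranging over its children, put
$$\kappa(U)=\min\Big\{\sum_W\frac{c(U,W)}{|W|},\ \ \max_Wc(U,W)\cdot\max_W\frac1{|W|}\Big\}.$$

**Lemma 6.** *If $X\supseteq X_{\rm arb}$ and $q\ge1$, every layer system satisfies*
$$z'_q\le\frac{J}{|U_0|}\sum_{u\in U_0}c(P_u)+\mathbb E_\omega\,c(F_\omega)+2J^2\sum_{U\text{ inner}}\kappa(U), \tag{8}$$
*where $\omega$ is uniformly distributed.*

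*Proof.* Fix $R$ with $|R|\le q$. All random choices below are independent between layers.

*Selecting nodes.* In an end layer $W$, select one node uniformly, and put $\pi_W=1/|W|$.

In an inner layer $U$, put $b=|U|/J$ and $\pi_U=1/b$. Fix $U^*\subseteq U\setminus R$ with $|U^*|=b$, which is possible by condition 1. Select a *leader* uniformly from $U^*$. In each of the $J-1$ parts $U^i$ not containing the leader, select a *decoy* uniformly from $U^i\setminus U^*$. This set is nonempty, because the leader lies in $U^*\setminus U^i$. A node of $U^i\setminus U^*$ is selected with probability
$$\frac{1-|U^*\cap U^i|/b}{b-|U^*\cap U^i|}=\frac1b .$$
So in every layer $W$, each node is selected with probability $\pi_W\le1/J$. Put
$$\beta_W=\frac{(J-1)\pi_W}{1-\pi_W}\le J\pi_W\le\frac{J^2}{|W|}\le1 .$$

*The arborescence.* Let $A_R$ contain the paths $P_u$ to the $J$ selected nodes of $U_0$, and the branching $F_\omega$ for the selected nodes $\omega$ of the end layers. For each inner layer $U$, add two kinds of arcs:

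- Join the leader of $U$ to all selected nodes of all children of $U$.
- Draw one decoy $d$ of $U$ and a number $\tau\in[0,1]$, uniformly and independently. For each child $W$ with $\tau\le\beta_W$, join $d$ to all unselected nodes of $W$.

Every node of $A_R$ other than $s$ has exactly one incoming arc and is reachable from $s$. Thus $A_R\in X_{\rm arb}$.

*Arc marginals.* Let $W$ be a child of $U$, and let $v\in U$ and $w\in W$. If $v\in U^*$, the arc $vw$ is present with probability $\pi_U\pi_W$. Otherwise it is present with probability
$$\frac{\pi_U}{J-1}\,\beta_W\,(1-\pi_W)=\pi_U\pi_W .$$
The presence of any other arc depends only on the selected node of a single part $U_0^i$, or only on $\omega$. Both are uniform. Hence $x=\mathbb E\,A_R$ does not depend on $R$.

*Powers.* For $v$ outside the inner layers, let $p_v=f_v(A_R)$. Its distribution does not depend on $R$, for the same reason. For $v=s$, we also use that the first arcs of the source paths are fixed.

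For $v\in U\setminus U^*$ in an inner layer $U$, let $p_v=0$ if $v\ne d$. If $v=d$, let $p_v$ be the largest cost from $v$ to any node of a child $W$ with $\tau\le\beta_W$. Then $p_v\ge f_v(A_R)$. Since $v=d$ has probability $\pi_U/(J-1)$, the distribution of $p_v$ is the same for all $R$ containing $v$.

Every node $v$ now has a fixed power distribution, and we put $y_{vw}=\Pr[p_v=c_{vw}]$. (The costs at a node are almost surely distinct.) For each $R$, assign power $p_v$ to $v\in R$ and power $f_v(A_R)$ to $v\notin R$. Averaging gives a point of $P_1(X)$ that agrees with $(x,y)$ on all arc variables and on all variables of nodes in $R$. So $(x,y)$ satisfies every inequality defining $z_q'$.

*Cost.* The nodes outside the inner layers contribute at most the first two terms of (8). An inner layer $U$ contributes at most
$$\frac{|U|\pi_U}{J-1}\int_0^1\max\{c(U,W)\mid\beta_W\ge\tau\}\,d\tau\le2J^2\kappa(U).\qquad∎$$

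**Lemma 7.** *The upper bounds on $\mathbb E\,z_q$ and $\mathbb E\,z'_q$ in Theorem 2 hold.*

*Proof.* Constants may now depend on $\varepsilon$. If $\lambda$ is bounded, Lemma 3 gives the bound $O(k)$. We may therefore assume that $\lambda$, and hence $n$, is large. As $z_0\le z_1$, we may also assume $q\ge1$.

Put $J=\lceil2/\varepsilon\rceil$. Designate in advance disjoint sets $D_1,\dots,D_J,D_F,D_G,D_B$ of $N=\lfloor\varepsilon n/(4J+12)\rfloor$ relays each. The remaining relays form a set $D_0$ of size at least $(1-\varepsilon/2)n$.

Let $m$ be the smallest multiple of $J$ with $m\ge J^2$ and $(1-1/J)m\ge q$. Then $m=\Theta(q)$. Since $1-\varepsilon<(1-\varepsilon/2)^2$, we have $m\le|D_0|$ for large $n$. Finally, put $p=\lceil J^2\mu^{2/3}\rceil$.

*Source paths.* Let $U_0$ consist of the first $m$ nodes of $D_0$ after $s$, split arbitrarily into $J$ equal parts. Take the paths $P_u$ from Lemma 1(c). By Lemma 1(a) and (c), the first term of (8) has mean $O(\sqrt q)$.

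*End layers and forests.* Consider the cyclic order of $D_G\cup T\cup\{s\}$. The *run* of a terminal $t$ consists of the nodes of $D_G$ between $t$ and the next marked node. Its length $g_t$ satisfies
$$\Pr[g_t=j]=\binom{N+k-j-1}{k-1}\Big/\binom{N+k}{k}\le\frac{k}{N+k}=O(1/\lambda),\qquad \mathbb E\,g_t\le\lambda. \tag{9}$$
We estimate distances within a run by conditioning on this order and applying Lemma 1(b).

If $g_t<p$, attach $t$ by a direct arc from the next marked node. By (9), this contributes expected cost $O(p^2/\lambda)=O(\mu^{1/3})$.

If $g_t\ge p$, the first $p$ nodes of the run form an end layer $L_t$. Join its chosen node to $t$ through $D_F$ by Lemma 1(c), at expected cost $O(\sqrt p)=O(\mu^{1/3})$.

Following the direct arcs backwards from a terminal leads to $s$ or to a terminal with an end layer. Hence the union of these arcs and paths contains a branching $F_\omega$ as required. The second term of (8) has mean $O(k\mu^{1/3})$.

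*Inner layers.* Put $b=J\lfloor N/(Jk)\rfloor=\Theta(\lambda)$.

If $b<m$, then $\mu=\Theta(\lambda)$. Make all end layers children of $U_0$. All arcs cost at most $2n$, so $\kappa(U_0)\le2n/p=O(k\mu^{1/3})$, and we are done.

Now let $b\ge m$, so that $\mu=q$ and $p=O(m)$. Cut $kb$ designated nodes of $D_B$ into $k$ blocks of $b$ consecutive nodes. For each terminal $t$ with an end layer, cut consecutive *segments* of sizes $m,2m,4m,\dots$ from the rest of its run, as long as they fit. The layer tree is the union of the chains
$$U_0\to\text{block of }t\to\text{largest segment}\to\dots\to\text{smallest segment}\to L_t .$$
All inner layers have size at least $m$ and divisible by $J$, so this is a layer system.

We have $\kappa(U_0)\le2n/b=O(k)$. For the other inner layers, we sum the terms $c(U,W)/|W|$ along the chain of each terminal $t$.

- The segment of size $2^im$ lies among the first $O(2^im)$ nodes after $t$. Each link between two segments therefore has conditional mean $O(1)$. There are at most $\log_2(g_t+1)$ such links, so they contribute $O(\log(2\lambda))$ in expectation.

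- The link from the smallest segment to $L_t$ contributes $O(m/p)=O(\mu^{1/3})$.

- If a segment exists, the largest one has size $\Omega(g_t)$. By Lemma 1(a) and (b), the link from the block has conditional mean $O(1+\lambda/(g_t+1))$. By (9), its expected contribution is $O(\log(2\lambda))$.

- If no segment exists, then $g_t<p+m$, which has probability $O(m/\lambda)$. The link from the block to $L_t$ then has conditional mean $O(\lambda/p)$, so it contributes $O(m/p)=O(\mu^{1/3})$.

Thus the third term of (8) has mean $O(k\mu^{1/3}+k\log(2\lambda))$. ∎

This completes the proof of Theorem 2. Together with (2), it gives the following.

**Corollary 1.** *The relaxation of [3] satisfies*
$$\frac{\mathbb E\,\mathrm{OPT}}{\mathbb E\,z_{\rm BB}}=\Theta\Big(\frac{\sqrt{n/k}}{\log(2n/k)}\Big),$$
*even if a complete description of $\operatorname{conv}X_{\min}$ is added. For $X_{\rm arb}\subseteq X\subseteq X_{\rm all}$, fixed $\varepsilon\in(0,1)$ and $q=\lfloor(1-\varepsilon)n\rfloor$,*
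$$\frac{\mathbb E\,\mathrm{OPT}}{\mathbb E\,z_q}=\Theta\big(\min\{\sqrt k,\ (n/k)^{1/6}\}\big),$$
*which is $\Theta(n^{1/8})$ for $k=\lfloor n^{1/4}\rfloor$.*

These gaps also occur on typical instances. By Lemma 3 and Markov's inequality, for each $\eta>0$ the gap of a single instance has at least the stated order with probability at least $1-\eta$, with a constant depending on $\eta$.

For $q\ge1$, the assumption $X\supseteq X_{\rm arb}$ cannot simply be dropped. If $k=1$, every $f_v$ is linear on $X_{\min}$, so $z_1(X_{\min})=\mathrm{OPT}$.

## 5 Branch-and-Cut

Consider a branch-and-cut algorithm for the mixed-integer or the compact model, with any $X$ between $X_{\min}$ and $X_{\rm all}$. It may branch on arbitrary linear disjunctions in $x$. It may add greedy inequalities, as well as any inequalities in $x$ alone that hold for the topologies of the current subproblem.

The leaves of its tree cover $X_{\min}$ by sets $Y$ of topologies, and the LP bound at a leaf is at most $\operatorname{lb}(Y)$. By Theorem 1, this remains true if $f^+$ is replaced by any submodular function that agrees with $f$ on $X_{\rm all}$.

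**Theorem 3.** *For every $\eta\in(0,1)$ there is a $\delta>0$ such that, on the random instances of Section 4 with $1\le k\le\delta n$, each of the following holds with probability at least $1-\eta$.*

*(a) Every cover of $X_{\min}$ by sets $Y$ with $\operatorname{lb}(Y)\ge\eta\cdot\mathrm{OPT}$ has at least $e^{\delta\sqrt{nk}}$ members.*

*(b) Some tree with at most $e^{\sqrt{nk}/\delta}$ nodes proves the bound $\mathrm{OPT}$, branching on single arc variables and using only the relaxation that defines $z_0$.*

*Proof.* (a) We choose a large integer $M$ and then a small $\delta$. The constants in $O(\cdot)$ depend on neither. Note that $n\ge1/\delta$. Cut $M\lfloor n/(2M)\rfloor$ designated relays into blocks of $M$ consecutive nodes.

Along the tour through the marked nodes, choose points $p_0=s,p_1,\dots,p_L$ that include all terminals, with consecutive distances at most $\sqrt M$ and $L=O(\sqrt{nk/M}+k)$. List the blocks of these points in order. The first block is the root. The parent of any other listed block is the block preceding its first occurrence. Attach each terminal to its block, and delete all subtrees to which no terminal is attached.

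Choose one node $u_W$ in each remaining block $W$. Join $s$ to the node of the root, join the node of each parent to the nodes of its children, and join the node of each block to its terminals. Distinct choices give distinct members of $X_{\min}$. Call this family $\mathcal F$.

For a non-root block $W$, let $c_W$ be the largest arc cost from its parent to $W$. Let $Z$ be the largest cost from $s$ to the root plus, for each terminal, the largest cost from its block to it. The points $p_i$ are independent of the relays. Given the marked nodes, Lemma 1(a) therefore yields
$$\mathbb E\,Z=O(kM),\qquad\mathbb E\sum_Wc_W=O(LM),\qquad\mathbb E\sum_Wc_W^2=O(LM^2). \tag{10}$$

Put $h=\delta\sqrt{nk}$, and suppose that a cover has fewer than $e^h$ members. Some member $Y$ contains more than an $e^{-h}$ fraction of $\mathcal F$. Draw an arborescence uniformly from $Y\cap\mathcal F$, and let $x\in\operatorname{conv}Y$ be its mean. For a block $W$ with parent $U$, put
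$$\Delta_W=\ln M-H(u_W\mid u_U)\ge0,$$
where $H$ denotes entropy. The joint entropy of all chosen nodes is at least $\ln|\mathcal F|-h$. By the chain rule, $\sum_W\Delta_W\le h$.

By Pinsker's inequality, a distribution on $M$ points with entropy $\ln M-\Delta$ has no atom larger than $1/M+\sqrt\Delta$. Applying this to $u_W$ given $u_U$, and then using Jensen's inequality, we obtain
$$\sum_{v\in U}\max_{w\in W}x_{vw}\le\frac1M+\sqrt{\Delta_W}.$$
The arcs from $v$ to $W$ contribute at most $c_W\max_{w\in W}x_{vw}$ to the integral defining $\hat f^+(x)$. The arcs leaving $s$ or entering terminals, together with the term $c_s^{\min}$, contribute at most $Z$. By Cauchy–Schwarz,
$$\operatorname{lb}(Y)\le Z+\frac1M\sum_Wc_W+\Big(h\sum_Wc_W^2\Big)^{1/2}.$$

The right-hand side does not depend on the cover. We have $k\le\sqrt\delta\sqrt{nk}$. So by (10) and Markov's inequality, with probability at least $1-\eta/2$ the right-hand side is at most
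$$C_\eta\big(M^{-1/2}+M\sqrt\delta\big)\sqrt{nk},$$
where $C_\eta$ depends only on $\eta$. By Lemma 3, $\mathrm{OPT}\ge c_\eta\sqrt{nk}$ with probability at least $1-\eta/2$, for some $c_\eta>0$. Choosing $M$ large and then $\delta$ small gives $\operatorname{lb}(Y)<\eta\cdot\mathrm{OPT}$, a contradiction.

(b) We keep the set $A$ of arcs fixed to one an arborescence rooted at $s$. While $f(A)<\mathrm{OPT}$, we branch on an unfixed arc leaving the node set of $A$. If there is no such arc, the subproblem violates (1), because $A$ misses a terminal. If $f(A)\ge\mathrm{OPT}$, the LP bound is at least $\mathrm{OPT}$.

Tree nodes with the same set $A$ lie on one path of the tree, so there are at most $n^2$ of them. It remains to count the arborescences rooted at $s$ with $f(A)<\mathrm{OPT}$.

Order the children of each node by distance. This turns an arborescence into a labelled plane tree, and there are at most $4^i$ unlabelled plane trees with $i$ arcs. For $w_1,\dots,w_j\in\mathbb R^2$, we have
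$$\int_{\|w_1\|<\dots<\|w_j\|}e^{-8\pi\|w_j\|^2}\,dw=8^{-j}.$$
The nodes have density at most one. Hence the labellings of a fixed plane tree with $i$ arcs contribute at most $8^{-i}$ to $\mathbb E\sum_Ae^{-8\pi f(A)}$, and this expectation is at most $2$.

With probability at least $1-\eta/2$, there are thus at most $(4/\eta)e^{8\pi\,\mathrm{OPT}}$ arborescences with $f(A)<\mathrm{OPT}$. By Lemma 3, $\mathrm{OPT}=O(\sqrt{nk}/\eta)$ with probability at least $1-\eta/2$. The claim follows for small $\delta$. ∎

## 6 Conclusion

On uniform planar instances with squared distances, the multicast relaxation of [3] is within a constant factor of the optimum, in expectation, exactly when a constant fraction of the nodes are terminals. For unicast, which is a shortest path problem, the gap is $\Theta(\sqrt n/\log n)$, and the algorithms of Section 5 typically need $2^{\Theta(\sqrt n)}$ subproblems.

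No other submodular extension of the power from the feasible subgraphs improves the bound. If relays may be leaves, and both $k$ and $n/k$ tend to infinity, a bounded gap requires inequalities that couple almost all nodes.

Our results do not cover other path-loss exponents, branching on the power variables of the standard model, or the hierarchy $z_q(X_{\min})$ for several terminals. We leave these open.

## References

1. E. Althaus, G. Călinescu, I. Măndoiu, S. Prasad, N. Tchervenski, A. Zelikovsky. Power efficient range assignment for symmetric connectivity in static ad hoc wireless networks. *Wireless Networks* 12, 2006.
2. J. Bauer, D. Haugland, D. Yuan. Analysis and computational study of several integer programming formulations for minimum-energy multicasting in wireless ad hoc networks. *Networks* 52, 2008.
3. F. Baumann, C. Buchheim. Compact and extended formulations for range assignment problems. Technical report zaik2009-582, Universität zu Köln, 2009.
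4. M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.
5. S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* 198, 2023.
6. S. S. Dey, M. Molinaro, Q. Wang. How good are sparse cutting-planes? arXiv:1405.1789, 2014.
7. M. Gläser, M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.
8. G. Goel, C. Karande, P. Tripathi, L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. *FOCS*, 2009.
9. C. D. Howard, C. M. Newman. Euclidean models of first-passage percolation. *Probability Theory and Related Fields* 108, 1997.
10. V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics* 160, 2012. (Studies strongest submodular relaxations of unconstrained pseudo-Boolean functions, a question analogous to that of Section 3.)
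11. V. Leggieri, P. Nobili, C. Triki. Minimum power multicasting problem in wireless networks. *Mathematical Methods of Operations Research* 68, 2008.
12. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.
13. L. K. Platzman, J. J. Bartholdi III. Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM* 36, 1989.
14. J. M. Steele. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.
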